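# A Note on the Set of Strongly Isotone Starting Points in the Parametric Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real square matrix $M$, let $\Sigma(M)$ be the set of $q\ge0$ such that, for every $p\neq0$, the solutions $z$ of $w=Mz+q+\lambda p$, $w\ge0$, $z\ge0$, $w^Tz=0$ are nondecreasing in $\lambda\ge0$ wherever they exist. We show that $\Sigma(M)$, if nonempty, is a simplicial cone with some of its faces deleted. The cone is generated by the columns of $BW^{-1}$, where $W$ is a Minkowski matrix and $B\ge0$ has columns with disjoint supports. Conversely, every $W$ and every pattern of deleted faces occur for a Q-matrix of suitable order. We determine exactly which patterns occur for positive semidefinite matrices and for symmetric matrices. For a rational $P_0$-matrix, the cone is computable in polynomial time.

**Key Words.** Parametric linear complementarity problem, strong isotonicity, Minkowski matrices, simplicial cones, $n$-step vectors.

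## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. A solution of the linear complementarity problem LCP$(q,M)$ is a pair $(w;z)$ with

$$w=Mz+q,\quad w\ge0,\quad z\ge0,\quad w^Tz=0.$$

In the parametric problem, the data move along a ray $q+\lambda p$. Maier (Ref. 1), working on elastoplastic structures, asked when $z$ is nondecreasing along the ray. We call a starting point $q\ge0$ *strongly isotone* iff $z\le z'$ whenever $p\ne0$, $0\le\lambda<\mu$, $(w;z)$ solves the LCP$(q+\lambda p,M)$, and $(w';z')$ solves the LCP$(q+\mu p,M)$. The set of these starting points is denoted by $\Sigma(M)$. (All parameter values at which solutions exist are compared. They form an interval when $M$ is a Q-matrix, a Z-matrix, or positive semidefinite, but we do not require this in general.)

For a P-matrix, Cottle (Ref. 2) showed that $q\in\Sigma(M)$ iff $(M_{JJ})^{-1}q_J\ge0$ for every $J$, and that $\Sigma(M)=\mathbb R^n_+$ iff $M$ is a Minkowski matrix. Kaneko (Ref. 3) and Megiddo (Ref. 4) obtained criteria for other classes of matrices. Danao (Ref. 5) proved that $0\in\Sigma(M)$ iff $M$ is a P-matrix, and found that new matrices appear once the origin is given up. These are the $P_1^*$-matrices, the singular non-Q-matrices with positive proper principal minors. For them, $\Sigma(M)$ is a closed cone with its apex deleted.

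This raises a question about the set itself. What else can be deleted, and from what kind of cone?

The closest earlier result concerns $n$-step vectors of a P-matrix (Ref. 6), which satisfy Cottle's inequalities strictly. Morris and Lawrence (Ref. 7; see also Ref. 8) proved that these vectors, when they exist, form the interior of an $n$-dimensional simplicial cone. Related geometric results appear in Refs. 9 and 10. However, as Chu (Ref. 11) noted, the solutions of the weak inequalities need not be limits of $n$-step vectors. To illustrate, consider

$$M=\begin{bmatrix}2&1&0&0&1\\1&2&1&0&0\\0&1&2&1&0\\0&0&1&2&1\\1&0&0&1&2\end{bmatrix},\qquad M'=\begin{bmatrix}0&1\\0&1\end{bmatrix}.$$

The matrix $M$ is positive definite. On three cyclically consecutive indices, Cottle's criterion gives $2q_i\ge q_{i-1}+q_{i+1}$, which forces $q$ to be constant. The vector of ones satisfies the criterion: on one to five consecutive indices, $(M_{JJ})^{-1}q_J$ equals $\frac12$, $\frac13(1,1)$, $\frac12(1,0,1)$, $\frac15(2,1,1,2)$, and $\frac14(1,1,1,1,1)$. Thus $\Sigma(M)$ is a single ray, and there is no $n$-step vector. For the second matrix, Lemma 3.1 below gives $\Sigma(M')=\{q\mid q_1>q_2\ge0\}$, so that a whole edge is deleted.

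This paper answers the question with no assumption on $M$. We show that every nonempty $\Sigma(M)$ has the form

$$\{BW^{-1}c\mid c\in\mathbb R^d_+,\ c_H\ne0\text{ for all }H\in\mathcal H\}.\tag{1}$$

Here $W$ is a Minkowski matrix, $B\ge0$ has nonzero columns with disjoint supports, and $\mathcal H$ is a family of pairwise incomparable nonempty index sets (Theorem 3.2). Cottle's case is that of the empty family, and Danao's is $\mathcal H=\{\{1,\dots,d\}\}$.

Every pair $(W,\mathcal H)$ occurs for some Q-matrix (Theorem 4.1). A family occurs for a positive semidefinite matrix iff each member other than a singleton has at least two elements lying in no other member (Theorem 5.1). It occurs for a symmetric matrix iff its members are disjoint (Corollary 5.1). Finally, $B$ and $W$ can be computed in polynomial time from a rational $P_0$-matrix (Theorem 6.1).

## 2. Further Definitions and Notations

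We write $A_{\cdot j}$ for the $j$th column of $A$, $A_{JK}$ and $x_J$ for submatrices and subvectors, $I$ for the identity, and $e$ for a vector of ones. The support of $x$ is $\operatorname{supp}x$, and pos$[A]$ is the set of nonnegative combinations of the columns of $A$. A vector indexed by a subset is extended by zeros when necessary. Unless stated otherwise, $D$ is a diagonal matrix with positive diagonal.

A P-matrix ($P_0$-matrix) has positive (nonnegative) principal minors. A Z-matrix has nonpositive off-diagonal entries. A K-matrix, or Minkowski matrix, is a Z-matrix that is a P-matrix. $M$ is a Q-matrix iff the LCP$(q,M)$ is solvable for every $q$. Positive semidefinite matrices need not be symmetric. We use three standard facts.

- **(F1)** $M\in P_0$ iff every $u\ne0$ has an index $j$ with $u_j\ne0$ and $u_j(Mu)_j\ge0$. In that case every $M+D$ is a P-matrix (Ref. 12).
- **(F2)** A Z-matrix $A$ is a K-matrix iff it has a nonnegative inverse, and iff $Av>0$ for some $v>0$ (Ref. 13). Hence a Z-matrix with positive row sums or positive column sums is a K-matrix, and so is a nonsingular limit of K-matrices.
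- **(F3)** If $M\in P_0$ and the LCP$(0,M)$ has only the zero solution, then $M$ is a Q-matrix (Ref. 14).

A *grouping matrix* is a nonnegative matrix with no zero column and at most one positive entry in each row. A *clutter* is a family, possibly empty, of nonempty sets none of which contains another. For any $M$, let

$$T(q,M)=\{x\mid x_j(q-Mx)_j\ge0\text{ for all }j\}.$$

For $M\in P_0$, let

$$x(D,q)=(M+D)^{-1}q,\qquad C(M)=\{q\mid x(D,q)\ge0\text{ for all }D\}.$$

By Cramer's rule,

$$\det(M+D)\,x_i(D,q)=\sum_{J\ni i}\big(\operatorname{adj}(M_{JJ})q_J\big)_i\prod_{j\notin J}D_{jj},\tag{2}$$

where the adjugate of a matrix of order 1 is 1. Any nonzero term can be made to dominate by taking $D_{jj}=\varepsilon$ on $J$ and $D_{jj}=1/\varepsilon$ off $J$, with $\varepsilon$ small. Hence

$$C(M)=\{q\mid\operatorname{adj}(M_{JJ})q_J\ge0\text{ for all }J\ne\emptyset\}.\tag{3}$$

In particular, $C(M)\subseteq\mathbb R^n_+$, and $q\in C(M)$ implies $q_J\in C(M_{JJ})$.

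## 3. Necessary Conditions on the Set of Starting Points

**Lemma 3.1.** A vector $q\in\mathbb R^n$ belongs to $\Sigma(M)$ iff $T(q,M)\subseteq\mathbb R^n_+$.

**Proof.** ($\Rightarrow$) Suppose that $x\in T(q,M)$ and $x_i<0$. Let $s=q-Mx$. Using positive and negative parts, put

$$(w;z)=\tfrac12(s^+;x^-),\qquad(w';z')=(s^-;x^+),\qquad p=w-Mz-q.$$

Both pairs are complementary, and $2(w-Mz)-(w'-Mz')=q$. They therefore solve the LCP$(q+p,M)$ and the LCP$(q+2p,M)$, respectively. Since $z_i>0=z_i'$, this contradicts isotonicity if $p\neq0$. If $p=0$, we get a contradiction by comparing $(w;z)$ with the solution $(q+e;0)$ of the LCP$(q+e,M)$.

($\Leftarrow$) We have $q\ge0$, since $q_i<0$ would put $-\delta I_{\cdot i}$ in $T(q,M)$ for small $\delta>0$. Let $(w;z)$ and $(w';z')$ be solutions at $\lambda<\mu$. Put $\theta=\lambda/\mu$ and $x=(\theta z'-z)/(1-\theta)$. Then $q-Mx=(w-\theta w')/(1-\theta)$, and

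$$(1-\theta)^2x_j(q-Mx)_j=\theta(z_j'w_j+z_jw_j')\ge0.$$

Hence $x\ge0$, and $z\le\theta z'\le z'$. □

**Remark 3.1.** A vector $x$ lies in $T(q,M)$ iff $Nx_J=q_J$ for some $J\supseteq\operatorname{supp}x$ and some matrix $N$ obtained by adding a *nonnegative* diagonal matrix to $M_{JJ}$. Every such $N$ has the following properties.

(a) If $q\in\Sigma(M)$ and $N$ is singular, then $q_J$ is not in the range of $N$. Otherwise $T(q,M)$ would contain a line.

(b) If $M\in P_0$, $q\in C(M)$, and $N$ is nonsingular, then $N^{-1}q_J=\lim_{\varepsilon\downarrow0}(N+\varepsilon I)^{-1}q_J\ge0$.

**Definition 3.1.** An index set $R$ is *invariant* iff $M_{ij}=0$ for all $i\notin R$ and $j\in R$.

**Lemma 3.2.** Let $M\in P_0$ and $q\in C(M)$. The support $R(q)$ of $x(D,q)$ does not depend on $D$. It is invariant and contains $\operatorname{supp}q$.

**Proof.** The coefficients in (2) are nonnegative, so $x_i(D,q)$ vanishes for all $D$ or for none. Let $R=R(q)$, which we may assume nonempty. As $D$ varies, $x_R(D,q)$ fills the open set $\{v>0\mid q_R-M_{RR}v>0\}$: to obtain $v$, take $D_{jj}=(q_R-M_{RR}v)_j/v_j$ for $j\in R$. For $i\notin R$, the affine function $q_i-M_{iR}v$ vanishes on this set. Hence $q_i=0$ and $M_{iR}=0$. □

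**Lemma 3.3.** If $\Sigma(M)\ne\emptyset$, then $M\in P_0$ and $\Sigma(M)+C(M)\subseteq\Sigma(M)\subseteq C(M)$.

**Proof.** Let $q\in\Sigma(M)$. If $u$ violated the condition in (F1), then $\pm tu\in T(q,M)$ for large $t$, contrary to Lemma 3.1. Thus $M\in P_0$. Since $x(D,q)\in T(q,M)$, we have $q\in C(M)$.

Let $q'\in C(M)$ and $r=q+q'$, and suppose that $r\notin\Sigma(M)$. Among the vectors in $T(r,M)$ with a negative coordinate, choose $x$ with minimal support. The hypotheses pass to principal submatrices, by Lemma 3.1 and (3), so we may assume that $x$ has no zero coordinate. Then $Nx=r$ with $N$ as in Remark 3.1, and $N$ is singular by (b). Move $x$ along the null space of $N$ until a coordinate vanishes. By minimality, this gives $x'\ge0$ with $Nx'=r$.

Let $U$ be the complement of $R(r)$. By Lemma 3.2, $r_U=0$, hence $q_U=0$, and $x_j(M_{UU}x_U)_j\le0$ for $j\in U$. Thus $\pm x_U\in T(q,M)$, which forces $U=\emptyset$.

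For $\delta>0$ we therefore have $\bar x=(N+\delta I)^{-1}r>0$. Choose $\theta\in(0,1)$ with $\theta\bar x\le e$, and put $v=(1-\theta)x'+\theta\bar x$. Then

$$(N+D)v=r,\qquad\text{where }D_{jj}=\delta\theta\bar x_j/v_j\in(0,\delta].$$

Since $q,q'\in C(M)$, the vector $y=(N+D)^{-1}q$ satisfies $0\le y\le v\le x'+e$. Hence $Ny=q-Dy\to q$ as $\delta\to0$. So $q$ is in the range of $N$, contrary to (a). □

**Lemma 3.4.** Let $A$ be a singular Z-matrix with positive diagonal and $Ae\ge0$. There is an index set $S$, with $|S|\ge2$, such that $A_{kl}=0$ for $k\in S$, $l\notin S$, and the null space of $A_{SS}$ is spanned by $e$.

**Proof.** Call a nonempty set $S$ balanced iff the rows indexed by $S$ have sum zero and vanish outside $S$. Suppose that $Av=0$ and $v_k=\max_lv_l>0$. Then

$$0=\sum_lA_{kl}v_l\ge v_k\sum_lA_{kl}\ge0,$$

so the indices at which $v$ is largest form a balanced set. Let $S$ be a minimal balanced set. If $A_{SS}v=0$, the same argument applied to $A_{SS}$ and $v+te$, with $t$ large, shows that $v$ is constant. Finally, $|S|\ge2$ because the diagonal is positive. □

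The next proof uses linear functionals with the sign pattern of the canonical form of Morris and Lawrence (Refs. 7 and 8). Without an $n$-step vector, these functionals may be dependent. We show that a dependence allows several indices to be merged into one.

**Theorem 3.1.** If $M\in P_0$, then $C(M)=\operatorname{pos}[BW^{-1}]$ for some $n\times d$ grouping matrix $B$ and some K-matrix $W$ of order $d$. (The value $d=0$ stands for the cone $\{0\}$.)

**Proof.** Assume that $C=C(M)\ne\{0\}$, and fix $q^*$ in its relative interior. Consider a subspace $E$ of dimension $m$, nonempty relatively open convex cones $\Gamma_1,\dots,\Gamma_m\subseteq E$, and an $n\times m$ grouping matrix $B$ with $B_{\cdot k}\in\operatorname{cl}\Gamma_k$. A *transversal* is a list $(a^1,\dots,a^m)$ with $a^k\in\Gamma_k$. We call these data a *frame* iff

(i) every transversal is a basis of $E$ in which $q^*$ has positive coordinates;

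(ii) $C$ is the intersection of the cones pos$[a^1,\dots,a^m]$ over all transversals.

By (i), a transversal can be rescaled so that $\sum_ka^k=q^*$. We then call it normalized.

A frame exists. Let $R=R(q^*)$, let $E$ consist of the vectors supported in $R$, and for $k\in R$ let

$$\Gamma_k=\{\alpha M_{\cdot k}+\beta I_{\cdot k}\mid\alpha,\beta>0\},\qquad B_{\cdot k}=I_{\cdot k}.$$

Up to scaling, a transversal consists of the columns of some $M+D$ indexed by $R$, so Lemma 3.2 gives (i). If $q\in C$, then $q^*-\delta q\in C$ for small $\delta>0$. Hence $R(q)\subseteq R$, which gives (ii).

Take a frame with $m$ least. For each $k$, the convex cones $\Gamma_k+C$ and $\sum_{l\ne k}\Gamma_l$ are disjoint, since otherwise a member of $C$ would have coordinate $-1$ in some transversal. Separating them gives a nonzero linear functional $y_k$ on $E$ such that

$$y_k\ge0\text{ on }\Gamma_k\text{ and on }C,\qquad y_k\le0\text{ on }\Gamma_l\quad(l\ne k).\tag{4}$$

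For a normalized transversal, put $A_{kl}=y_k(a^l)$. Then $A$ is a Z-matrix with $Ae\ge0$ and no zero row, so its diagonal is positive.

Suppose that $A$ is singular. Take $S$ from Lemma 3.4, and let

$$E'=\{v\in E\mid y_k(v)=0\text{ for }k\in S\},\qquad\Gamma=E'\cap\sum_{k\in S}\Gamma_k.$$

The rows of $A$ indexed by $S$ have rank $|S|-1$, so $\dim E'=m-|S|+1$. The space $E'$ contains $q^*$ and the $a^l$ with $l\notin S$. These are relative interior points of $C$ and $\Gamma_l$, so (4) implies that $C\subseteq E'$ and $\Gamma_l\subseteq E'$ for $l\notin S$. Consequently, *every* normalized transversal satisfies

$$\sum_{k\in S}a^k=q^*-\sum_{l\notin S}a^l\in\Gamma.\tag{5}$$

In particular, $\Gamma$ is a nonempty relatively open convex cone.

Replace $E$ by $E'$, and replace the cones $\Gamma_k$, $k\in S$, by the single cone $\Gamma$. A new transversal arises from an old one by adding up the members indexed by $S$. It is therefore a basis of $E'$, and the old coordinates of a vector in $E'$ are its new coordinates with one of them repeated. This proves (i), and shows that $C$ lies in the cone of every new transversal. By (5), the cone of every old transversal contains that of a new one, which proves (ii).

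To obtain the new grouping matrix, take old transversals converging to the columns of $B$. By (5), each has a convex combination of its $S$-members in $\Gamma$. Passing to a subsequence, we find a convex combination of the columns $B_{\cdot k}$, $k\in S$, in $\operatorname{cl}\Gamma$. Substituting it for these columns completes a frame of smaller dimension, a contradiction.

Thus every $A$ is nonsingular. It is the limit of the K-matrices $A+\varepsilon I$, and hence a K-matrix. The coordinates of $v\in E$ in a normalized transversal are $A^{-1}y(v)$, where $y=(y_1,\dots,y_m)^T$. By (ii) and (4),

$$C=\{v\in E\mid y(v)\ge0\}.$$

Put $W_{kl}=y_k(B_{\cdot l})$. The columns of $B$ form a basis of $E$, so $W$ is nonsingular. It is a limit of matrices $A$ with positively rescaled columns, and hence a K-matrix. Therefore $C=\{Bt\mid Wt\ge0\}$. □

**Theorem 3.2.** For every real square matrix $M$, either $\Sigma(M)$ is empty, or it has the form (1) for a grouping matrix $B$, a K-matrix $W$, and a clutter $\mathcal H$ on $\{1,\dots,d\}$. In the second case its closure is $C(M)=\operatorname{pos}[BW^{-1}]$.

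**Proof.** Let $\Sigma(M)\neq\emptyset$. By Lemma 3.3, Theorem 3.1 applies, and each member of $\Sigma(M)$ is $BW^{-1}c$ for some $c\ge0$. Let $c'\ge0$ and $\operatorname{supp}c'\supseteq\operatorname{supp}c$. Write $c'=\delta c+(c'-\delta c)$ with $\delta>0$ small. Since $\Sigma(M)$ is closed under positive scaling, Lemma 3.3 gives $BW^{-1}c'\in\Sigma(M)$. Thus membership depends only on the support, and persists when the support grows. Take for $\mathcal H$ the complements of the maximal supports for which membership fails. □

We denote the columns of $BW^{-1}$ by $g^1,\dots,g^d$. They generate the edges of $C(M)$, so $\mathcal H$ is determined up to relabeling. We call it the *clutter of $M$*.

**Corollary 3.1.** If $M$ is a P-matrix, then $\Sigma(M)$ is closed under the componentwise minimum. Hence, if some strongly isotone starting point lies above a given vector, there is a least such point.

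**Proof.** By Cottle's criterion and (3), $\Sigma(M)=C(M)=\{Bt\mid Wt\ge0\}$. The set $\{t\mid Wt\ge0\}$ is closed under minima because $W$ is a Z-matrix, and multiplication by $B$ preserves minima. The least point is the one that minimizes $e^Tq$. □

## 4. Realization by Q-Matrices

We now show that Theorem 3.2 admits no further restriction on $W$ or $\mathcal H$. The construction is guided by the connection between $n$-step vectors and Markov decision problems described in Ref. 8.

For $m\ge1$, define a zero-one matrix $G$ of order $m+2$ by

$$(G\xi)_j=\xi_1+\dots+\xi_j+\xi_{m+2}\quad(j\le m),$$

$$(G\xi)_{m+1}=X+\xi_{m+1},\qquad(G\xi)_{m+2}=\xi_{m+1}+\xi_{m+2},$$

where $X=\xi_1+\dots+\xi_m$. Let $\Pi=\{\xi\ge0\mid G\xi\le e\}$.

**Lemma 4.1.** $T(te,G)=t\Pi$ for every real $t$.

**Proof.** Clearly $t\Pi\subseteq T(te,G)$. Let $\xi\in T(te,G)$ and $\sigma=te-G\xi$. If two numbers have a nonnegative product, each equals their sum times a factor in $[0,1]$. With $\sigma_0=t-\xi_{m+2}$, we have $\xi_j+\sigma_j=\sigma_{j-1}$ for $j\le m$. Hence these $\xi_j$ and $\sigma_j$, and also $X=\sigma_0-\sigma_m$, are multiples of $\sigma_0$ by factors in $[0,1]$. Treating the last two rows in the same way, we get

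$$X=\alpha(t-\xi_{m+2}),\qquad\xi_{m+1}=\beta(t-X),\qquad\xi_{m+2}=\gamma(t-\xi_{m+1})$$

with $\alpha,\beta,\gamma\in[0,1]$. Elimination gives

$$(1+\alpha\beta\gamma)(t-\xi_{m+2})=(1-\gamma+\beta\gamma)t.$$

So $t-\xi_{m+2}$ is a nonnegative multiple of $t$. By cyclic symmetry, so are $t-X$ and $t-\xi_{m+1}$. The same then holds for every $\xi_j$ and $\sigma_j$, which means that $\xi\in t\Pi$. □

**Theorem 4.1.** Let $W$ be a K-matrix of order $d\ge1$, and let $\mathcal H$ be a clutter on $\{1,\dots,d\}$. Let $B$ be the zero-one grouping matrix that repeats each coordinate $|\mathcal H|+3$ times. There is a Q-matrix $M$ of order $d(|\mathcal H|+3)$ such that $\Sigma(M)$ is the set (1).

**Proof.** Positive scaling of the rows of $W$ does not change (1). Since $e^TW^{-1}>0$, we may assume that each column of $W$ has sum 3. Let $H_1=\emptyset$, and let $H_2,\dots,H_m$ be the members of $\mathcal H$. Define $h^{kj}\in\mathbb R^d$ by

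$$h^{kj}=I_{\cdot k}-\frac1{|H_j|}\sum_{l\in H_j}I_{\cdot l}\quad(k\in H_j),\qquad h^{kj}=I_{\cdot k}\quad(k\notin H_j).$$

For $t\in\mathbb R$ and $\xi\in\mathbb R^{m+2}$, with $\sigma=te-G\xi$, put

$$F_k(t,\xi)=\sigma_m(W_{\cdot k}-2I_{\cdot k})+(\sigma_{m+1}+\sigma_{m+2})I_{\cdot k}+\sum_{j\le m}\xi_jh^{kj}.$$

This linear map has the form $tW_{\cdot k}+V_k\xi$. With $V=[V_1,\dots,V_d]$, define

$$M=\operatorname{diag}(G,\dots,G)+BW^{-1}V.$$

For $\xi\in\Pi$, the coordinates of $F_k(1,\xi)$ other than the $k$th are nonpositive, and

$$e^TF_k(1,\xi)=\sigma_m+\sigma_{m+1}+\sigma_{m+2}+\sum_{j\le m,\ k\notin H_j}\xi_j\ge0.\tag{6}$$

If (6) is zero, then $\sigma_m=\sigma_{m+1}=\sigma_{m+2}=0$, and so $X=1/2$. In that case some $j\le m$ has $\xi_j>0$ and $k\in H_j$, and $F_k(1,\xi)$ is negative on $H_j\setminus\{k\}$.

We first show that every $q\in\Sigma(M)$ is constant on each of the $d$ blocks. Let $j$ and $j'$ be cyclically consecutive positions in block $k$, with $j'$ following $j$. Since $G_{jj}=G_{j'j}=1$, the entries of $M$ at positions $(j,j)$ and $(j',j)$ of this block both equal $(W^{-1}F_k(1,I_{\cdot j}))_k$. The unit vector $I_{\cdot j}$ lies in $\Pi$ and has $X\ne1/2$. Replacing the $k$th column of $W$ by $F_k(1,I_{\cdot j})$ therefore gives a Z-matrix with positive column sums. By (F2) and Cramer's rule, the common entry is positive. Lemma 3.3 and (3), applied to these two positions, give $q_{j'}\ge q_j$. Going around the cycle proves the claim.

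It remains to consider $q=BW^{-1}c$ with $c\in\mathbb R^d$. For $x=(x^1,\dots,x^d)$ and $t=W^{-1}(c-Vx)$, the $k$th block of $q-Mx$ is $t_ke-Gx^k$. By Lemma 4.1, $T(q,M)$ consists of the vectors

$$x=(t_1\xi^1,\dots,t_d\xi^d),\qquad\xi^k\in\Pi,\qquad At=c,\quad\text{where }A_{\cdot k}=F_k(1,\xi^k).\tag{7}$$

Here $A$ is a Z-matrix with nonnegative column sums. Note that the choice $\xi^k=I_{\cdot,m+2}$ gives $A_{\cdot k}=I_{\cdot k}$.

*Case 1: $c\ngeq0$.* Making this choice for every $k$ gives $t=c$. Hence $x\ngeq0$ and $q\notin\Sigma(M)$.

*Case 2: $c\ge0$ and $c_{H_j}=0$ for some $j\ge2$.* For $k\notin H_j$, make the same choice and take $t_k=c_k$. For $k\in H_j$, take $t_k=-1$ and

$$\xi^k=\tfrac12(I_{\cdot j}+I_{\cdot,m+1}+I_{\cdot,m+2})\in\Pi,$$

so that $A_{\cdot k}=\frac12h^{kj}$. These last columns add up to zero. Hence $At=c$, $x\ngeq0$, and $q\notin\Sigma(M)$.

*Case 3: $c\ge0$ and $c_H\ne0$ for all $H\in\mathcal H$.* Suppose that $L=\{k\mid t_k<0\}$ is nonempty in (7). Then

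$$0\le\sum_{l\in L}c_l=\sum_kt_k\sum_{l\in L}A_{lk}.$$

The inner sum is nonpositive for $k\notin L$, and it is at least the column sum for $k\in L$. So every term on the right is nonpositive, and all must vanish. Thus $c_L=0$, and each column indexed by $L$ has sum zero and vanishes outside $L$. By the observation after (6), $L$ contains a member of $\mathcal H$, a contradiction. Hence $t\ge0$ and $q\in\Sigma(M)$.

This proves that $\Sigma(M)$ is the set (1). By Lemma 3.3, $M\in P_0$.

Finally, let $(w;z)$ solve the LCP$(0,M)$. Then $z$ has the form (7) with $c=0$, and $t_k(e-G\xi^k)\le0$ for every $k$. If $t_k\le0$, then the $k$th block of $z$ is zero, and we may take $\xi^k=0$. If $t_k>0$, then $G\xi^k=e$, which gives $\xi^k_1=1/2$. Since $H_1=\emptyset$, the sum (6) is positive in both cases. So $A$ is a K-matrix, $t=0$, and $z=0$. By (F3), $M$ is a Q-matrix. □

**Remark 4.1.** A $P_1^*$-matrix is not a Q-matrix, so one might attribute the missing apex to a failure of solvability. Theorem 4.1 shows that any pattern of faces can be missing even when the problem is solvable for every $\lambda$.

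## 5. Positive Semidefinite Matrices

**Definition 5.1.** A *recession vector* of $M$ is a vector $u$ with $0\ne u\ge0$ and $Mu\le0$.

If $M$ is positive semidefinite, a recession vector satisfies $u^TMu=0$. Hence $u_j(Mu)_j=0$ for all $j$, and $M^Tu=-Mu\ge0$.

**Lemma 5.1.** Let $M$ be positive semidefinite, $\Sigma(M)\ne\emptyset$, and $q\in C(M)$. Then

(a) a recession vector $u$ satisfies $u^Tq>0$ iff $R(q)$ meets $\operatorname{supp}u$;

(b) $q\in\Sigma(M)$ iff $u^Tq>0$ for every recession vector $u$.

**Proof.** (a) We have $u^Tq=u^T(M+I)x(I,q)\ge u^Tx(I,q)$, and $\operatorname{supp}q\subseteq R(q)$.

(b) ($\Rightarrow$) If $u^Tq=0$, then $-u\in T(q,M)$.

($\Leftarrow$) Suppose that $q\notin\Sigma(M)$. By Remark 3.1, $q_J$ is in the range of some singular $N$. This matrix is positive semidefinite, so its null space is the orthogonal complement of its range, and $\|(N+\varepsilon I)^{-1}\|\le1/\varepsilon$. Take $q^0\in\Sigma(M)$ and write $q^0_J=u+Nv$ with $Nu=0$. By Remark 3.1(a), $u\ne0$. The vector $x^\varepsilon=(N+\varepsilon I)^{-1}q_J^0$ satisfies

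$$\varepsilon x^\varepsilon=u+\varepsilon v-\varepsilon^2(N+\varepsilon I)^{-1}v\to u\quad(\varepsilon\downarrow0).$$

Moreover, $x^\varepsilon$ is a limit of vectors $x(D,q^0)$ in which $D_{jj}\to\infty$ for $j\notin J$. Hence $x^\varepsilon\ge0$ and $Mx^\varepsilon\le q^0$. It follows that $u$ is a recession vector. It is orthogonal to the range of $N$, so $u^Tq=0$. □

**Theorem 5.1.** A clutter $\mathcal H$ on $\{1,\dots,d\}$, $d\ge1$, is the clutter of a positive semidefinite matrix iff every $H\in\mathcal H$ with $|H|\ge2$ has at least two elements that lie in no other member of $\mathcal H$.

**Proof.** ($\Rightarrow$) For a recession vector $u$, let $H(u)=\{k\mid u^Tg^k>0\}$. By Lemma 5.1(b), $\mathcal H$ consists of the minimal sets of this form. For each $H\in\mathcal H$, choose $u$ with $H(u)=H$ and with minimal support.

Every invariant set $R$ that meets $\operatorname{supp}u$ contains it. To see this, let $U$ be the complement of $R$, and write $u=u'+u''$ with supports in $R$ and $U$. Since $M_{UR}=0$, we have $(Mu'')_U=(Mu)_U$, and hence $u''^TMu''=0$. Then $(Mu'')_R=-(M^Tu'')_R=0$. So $Mu'$ agrees with $Mu$ on $R$ and vanishes on $U$. Thus $u'$ is a recession vector with $H(u')\subseteq H$, and minimality gives $u'=u$.

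Let $R_H$ be the least invariant set containing $\operatorname{supp}u$. By Lemma 5.1(a),

$$H=\{k\mid R(g^k)\supseteq R_H\}.$$

Put $H^\circ=\{k\mid R(g^k)=R_H\}$. If $H^\circ$ meets $H'\in\mathcal H$, then $R_{H'}\subseteq R_H$, so $H\subseteq H'$ and $H=H'$. It therefore suffices to show that $|H^\circ|\le1$ implies $|H|=1$.

Let $k\in H$, let $R=R_H$, and let $U$ be its complement. Define $f(D)$ by

$$f_R(D)=g^k_R-M_{RU}\,x_U(D,g^k),\qquad f_U(D)=0.$$

Since $M_{UR}=0$, this vector depends only on $D_{UU}$, and

$$(M_{RR}+D_{RR})^{-1}f_R(D)=x_R(D,g^k)\ge0$$

for every $D_{RR}$. Hence $f(D)\in C(M)$ and $R(f(D))\subseteq R$. So $f(D)$ is a nonnegative combination of generators $g^l$ with $R(g^l)\subseteq R$. Among these, only the ones with $l\in H^\circ$ have $u^Tg^l>0$. Also $(M^Tu)_U=-(Mu)_U=0$, so

$$u^Tf(D)=u^Tg^k>0.$$

Thus $H^\circ\ne\emptyset$. If $H^\circ=\{l\}$, the coefficient of $g^l$ in $f(D)$ is $\alpha=u^Tg^k/u^Tg^l>0$ for every $D$. The vector $x(D,g^k-\alpha g^l)$ then equals $x_U(D,g^k)\ge0$ on $U$ and $x_R(D,f(D)-\alpha g^l)\ge0$ on $R$. So $g^k-\alpha g^l\in C(M)$. The generators are linearly independent, so $k=l$. Therefore $H=\{l\}$.

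($\Leftarrow$) Now let $H^\circ$ be the set of elements of $H$ lying in no other member, and let $Y$ be the set of indices lying in no $H^\circ$. Define $M$ of order $d$ as follows. Put $M_{YY}=I$ and $M_{H^\circ H^\circ}=L_H=|H^\circ|I-ee^T$. If $|H|\ge2$, pick distinct $a,b\in H^\circ$, and put $M_{al}=1/d$ and $M_{bl}=-1/d$ for $l\in H\setminus H^\circ$. All other entries are zero.

Write $s_H(x)=d^{-1}\sum_{l\in H\setminus H^\circ}x_l$. A singleton $H$ contributes zero to $x^TMx$. Any other $H$ contributes at least

$$(x_a-x_b)^2+(x_a-x_b)s_H(x)\ge-\tfrac14s_H(x)^2\ge-\tfrac1{4d}\|x_Y\|^2.$$

There are at most $d$ members, so $M$ is positive semidefinite.

Next, $\Sigma(L_H)$ consists of all nonzero $r\ge0$ (compare Theorem 5.1 of Ref. 5). Indeed, $-e\in T(0,L_H)$. If $r\ge0$ and $x\in T(r,L_H)$ has a negative minimum $x_i$, then $\sum_j(x_i-x_j)\ge r_i\ge0$. So $x$ is constant, and then $r=0$.

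In $T(q,M)$, the coordinates $x_l$, $l\in Y$, range independently between $0$ and $q_l$. The part $x_{H^\circ}$ ranges over $T(r,L_H)$, where $r$ is $q_{H^\circ}$ with the amount $s_H(x)$ moved from coordinate $a$ to coordinate $b$ (nothing is moved for a singleton). Define $c=Wq$ by $c_a=q_a-s_H(q)$ at each chosen index $a$, and $c_i=q_i$ elsewhere. Then $W$ is a K-matrix. By Lemma 3.1, $q\in\Sigma(M)$ iff $c\ge0$ and $q_{H^\circ}\ne0$ for all $H$. For $c\ge0$, the last condition is equivalent to $c_H\ne0$. □

For example, $\{\{1,2\},\{1,3\}\}$ is the clutter of a Q-matrix, but of no positive semidefinite matrix of any order.

**Corollary 5.1.** If $M$ is positive semidefinite and irreducible, then $\Sigma(M)$ is $\emptyset$, $C(M)$, or $C(M)\setminus\{0\}$. A clutter on $\{1,\dots,d\}$, $d\ge1$, is the clutter of a symmetric matrix iff its members are pairwise disjoint.

**Proof.** If $M$ is irreducible, then $R(q)$ contains every index for each nonzero $q\in C(M)$, and Lemma 5.1 gives the first statement. A symmetric matrix with $\Sigma(M)\ne\emptyset$ is a $P_0$-matrix, and hence positive semidefinite. It is a direct sum of irreducible matrices, and by Lemma 3.1 the set $\Sigma(M)$ is the product of their sets. So the members of its clutter are disjoint. Conversely, for disjoint members, the matrix constructed in Theorem 5.1 is symmetric. □

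Thus, for irreducible positive semidefinite matrices with $\Sigma(M)\neq\emptyset$, the deletion found by Danao is the only one possible.

## 6. Computation of the Cone

The description (3) has exponentially many inequalities. Kosachev (Ref. 15) tests Cottle's criterion at $q=e$ in polynomial time for symmetric positive definite matrices, and also treats symmetric positive semidefinite matrices with null space spanned by $e$. That test uses the expansion (2) and a perturbation of polynomial bit size, as does the separation algorithm in the Appendix. Together with Theorem 3.1, separation yields the entire cone for every $P_0$-matrix.

**Lemma 6.1.** Given a rational $P_0$-matrix $M$ and a rational $q$, the algorithm in the Appendix, in polynomial time, either concludes correctly that $q\in C(M)$ or finds $D$ and $i$ with $x_i(D,q)<0$.

**Proof.** In Step 1, the indices $i$ and $l$ exist, because a matrix and its inverse have the same invariant sets. We have

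$$x(D^1,q)=x(I,q)-x_l(D^1,q)\,(M+I)^{-1}I_{\cdot l}.$$

Here $x_l(D^1,q)\ne0$, since $x_l(I,q)>0$. Hence $x_i(D^0,q)=0\ne x_i(D^1,q)$.

In Step 2 we have $M_{UR}=0$ and $q_U=0$, so $x_U(D,q)=0$ for all $D$. The solutions of (8) are exactly the nonnegative vectors among the $x_R(D,q)$ with $\varepsilon\le D_{jj}\le1/\varepsilon$ for all $j$. If one of them has $v_i=0$, then again $x_i(D^0,q)=0\ne x_i(D^1,q)$.

If none has a zero coordinate, then $x_R(D,q)>0$ throughout this box, by continuity from $D=I$. Each nonzero coefficient in (2) has absolute value between $\kappa^{-n}$ and $n!\rho^n$. At the corner where $D_{jj}=\varepsilon$ on $J$ and $D_{jj}=1/\varepsilon$ off $J$, a nonzero term indexed by $J$ therefore outweighs all the others together. So no coefficient is negative, and $q\in C(M)$.

In Step 3, the right side of (2) is a nonconstant affine function of $D_{ll}$ that vanishes at the current value. Halving or doubling that value makes it negative.

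The algorithm solves at most $n$ linear programs and $O(n)$ linear systems, all of polynomial size. □

**Theorem 6.1.** Given a rational $P_0$-matrix $M$, matrices $B$ and $W$ as in Theorem 3.1 can be computed in polynomial time. In particular, for a rational P-matrix, the generators of $\Sigma(M)$ can be computed in polynomial time.

**Proof.** If a polyhedron is defined by inequalities each of polynomial encoding length, and it has a polynomial separation algorithm, then linear programs over it are solvable in polynomial time (Ref. 16, Theorem 6.4.9). By (3) and Lemma 6.1, we can therefore solve, for each $i$,

$$\text{minimize }e^Tq\quad\text{subject to }q\in C(M),\ q_i=1.$$

This program is infeasible iff the $i$th row of $B$ is zero. Suppose that $B_{ik}>0$ and that $q=Bt$ is feasible. Let $h$ be the positive multiple of the $k$th column of $W^{-1}$ with $h_k=t_k$, and let $J=\{1,\dots,d\}\setminus\{k\}$. Then $W_{JJ}(t-h)_J\ge0$, so $t\ge h$ by (F2). Hence the unique optimal solution is a positive multiple of $g^k$.

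Grouping the indices $i$ by the ray of their optimal solution thus gives all the generators, together with the supports of the columns of $B$. The restriction of $g^k$ to the $k$th support is a positive multiple of $B_{\cdot k}$, and may be used in its place. The equation $BW^{-1}=[g^1,\dots,g^d]$ then determines $W$. These choices only rescale the rows and columns of $W$ by positive factors. □

**Remark 6.1.** The theorem takes the $P_0$ property as given, and it does not compute the clutter. For a rational P-matrix, the clutter is empty, and the least point of Corollary 3.1 above a rational vector is found by one further linear program.

## Appendix

**Separation Algorithm for $C(M)$**

(The input is a rational $P_0$-matrix $M$ and a rational vector $q$.)

**Step 0.** *Initialization.* Let $\kappa$ be a positive common denominator of the entries of $M$ and $q$, and let $\rho$ be the least positive integer bounding their absolute values. Put $\varepsilon=1/(2^nn!\,\kappa^n\rho^n)$. If $x_i(I,q)<0$ for some $i$, stop and return $I$ and $i$. Otherwise let $R=\operatorname{supp}x(I,q)$, and let $U$ be its complement.

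**Step 1.** *Invariance test.* If $M_{UR}\ne0$, choose $i\in U$ and $l\in R$ with $((M+I)^{-1})_{il}\ne0$. Put $D^0=I$ and $D^1=I+I_{\cdot l}I_{\cdot l}^T$, and go to Step 3.

**Step 2.** *Boundary test.* For each $i\in R$, look for a solution with $v_i=0$ of

$$\varepsilon v\le q_R-M_{RR}v\le v/\varepsilon.\tag{8}$$

If there is none for any $i$, stop; $q\in C(M)$. Otherwise take such $i$ and $v$. Put $D^0_{jj}=(q_R-M_{RR}v)_j/v_j$ where $v_j>0$, and $D^0_{jj}=1$ elsewhere. Put $D^1=I$.

**Step 3.** *Construction of a violated inequality.* Replace the diagonal entries of $D^0$ by those of $D^1$, one at a time. Let $D$ be the matrix reached just before $x_i$ first becomes nonzero, and let $l$ be the position about to be changed. Halve or double $D_{ll}$, whichever makes $x_i(D,q)$ negative. Stop and return $D$ and $i$.
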